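# Local limit theorems for the mark counts of β-mixing marked point processes in dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the points of a stationary simple marked point process in $\mathbb R^d$, $d\ge2$, that lie in a growing convex window and have marks in each of $\ell$ disjoint sets. We assume the $2+\delta$ moments and the polynomial β-mixing condition under which Heinrich, Lück and Schmidt proved their central limit theorem. We show that the law of the count vector approaches a discretized Gaussian law in total variation and in relative entropy, subject to two side conditions. First, the boundary normals of the windows must asymptotically avoid a null set of directions. This is automatic for balls, and for all convex windows if the process is isotropic or has a pair correlation function. Second, if the asymptotic covariance matrix is singular, the covariance measure must have a first moment. Neither aperiodicity nor any Poisson, Gibbs or determinantal structure is assumed. Under the additional assumption of Brillinger mixing we obtain the pointwise local limit theorem for the total number of points. Examples show that neither side condition, nor the restriction $d\ge2$, can be dropped.

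*MSC 2020:* Primary 60F05, 60G55; Secondary 60D05, 62G10

## 1 Introduction

Non-parametric inference on the marks of a stationary marked point process (MPP) starts from a table of counts: the numbers of points in a window $W_k$ with marks in given sets $C_1,\dots,C_\ell$. Heinrich, Lück and Schmidt [14] proved a central limit theorem (CLT) for the resulting empirical Palm mark distribution, for arbitrary convex windows and under a polynomial β-mixing condition. Assuming an invertible limiting covariance matrix, they derived $\chi^2$-tests from it. Weak convergence, however, says nothing about the probability of an individual table. It justifies neither a Gaussian likelihood nor conditioning on the observed number of points. For these purposes one needs a local limit theorem (LLT).

There are two classical obstacles. The counts may be periodic, for instance when points come in pairs. The covariance may also degenerate, because a linear combination of the counts is a boundary term, as for hyperuniform processes. Even if neither happens, mixing gives no direct control of the characteristic function away from the origin.

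The published LLTs known to us obtain this control from additional structure. This is a Gibbs specification in [10], underlying independent variables in [2, 12, 19], and a determinantal representation in [11]. The total variation bounds of [3] contain a smoothness term that must be estimated in each model. For variance asymptotics and CLTs in the degenerate case see [16, 17, 18].

We show that for $d\ge2$ stationarity itself supplies the missing control. Under the mixing condition of [14] and the two side conditions of Section 3.1, the count vector satisfies an LLT in total variation and relative entropy, for every $\ell$. Some linear combinations of the counts may have variance of volume order while others have variance of surface order. A second theorem gives the pointwise LLT for Brillinger-mixing processes. It implies that *the number of points in a large ball satisfies the classical LLT for every non-trivial finitely dependent stationary simple point process in $\mathbb R^d$, $d\ge2$, with moments of all orders.* For $d=1$ this is false.

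The proof slides the window. The law of the count vector is the mean occupation measure of the path $u\mapsto\mathbf N(W_k+ue)$, where $e$ is a unit vector. This path moves like a fast random walk, because points enter and leave along a large boundary. We show that it averages out oscillating test functions, *uniformly in its starting point*. The dependence between the starting point and the increments therefore plays no role, and no conditional independence is needed.

Several tools are borrowed. The averaging estimate is in the spirit of Berman's local nondeterminism [5] and of averaging along irregular curves [7], and its moment expansion is a superorthogonality argument [20]. Lemma 4.2 is a Palm version of Stein's method as used by Bolthausen [6] and Chen [8], with a telescoping device of Dedecker [9]. John's ellipsoid enters as in [14].

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4. Section 5 contains models and counterexamples.

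## 2 Stationary marked point processes

### 2.1 Mark counts and convex windows

Let $X_M=\sum_n\delta_{(X_n,M_n)}$ be a stationary MPP in $\mathbb R^d$ with a Polish mark space $\mathbb M$. Its unmarked process $X$ is assumed to be simple, with intensity $\lambda\in(0,\infty)$. Let $P_M^{\mathbf o}$ be the Palm mark distribution. Fix disjoint Borel sets $C_1,\dots,C_\ell\subseteq\mathbb M$ with $\lambda_i=\lambda P_M^{\mathbf o}(C_i)>0$, and put
$$N_i(B)=X_M(B\times C_i),\qquad \mathbf N=(N_1,\dots,N_\ell)^\top,\qquad \overline{\mathbf N}=\mathbf N-\mathbb E\mathbf N .$$

We write $|B|$ for volume, $\|x\|$ for the Euclidean norm, and $|z|$ for the maximum norm of $z\in\mathbb Z^d$. Further, $K_a=[-a,a]^d$ and $E_z=z+[-\frac12,\frac12)^d$. The constants $c$, and those implied by $\lesssim$ and $\asymp$, may depend on the model and on a fixed moment order $p$, but never on $k$.

A *convex averaging sequence* (CAS) is an increasing sequence of convex bodies $W_k$ whose inradii $\varrho_k$ tend to infinity. The surface area $S_k=\mathcal H_{d-1}(\partial W_k)$ satisfies $|W_k|/\varrho_k\le S_k\le d|W_k|/\varrho_k$, see [14]. Since $\varrho_k^{d-1}\lesssim S_k$, for $d\ge2$ and large $k$ we have
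$$S_k\le|W_k|\lesssim S_k^2. \tag{2.1}$$

### 2.2 β-mixing coefficient and covariance inequality

Let $\beta(B,B')$ be the total variation distance between the joint law of the restrictions $Y,Y'$ of $X_M$ to $B,B'$ and the product of their laws. Let $\beta^*,\beta^{**}$ be non-increasing functions such that $\beta(K_a,K_{a+b}^c)$ is at most $\beta^*(b)$ for $\frac12\le a\le b$, and at most $a^{d-1}\beta^{**}(b)$ for $\frac12\le b\le a$. The following is the assumption of [14].

**Condition $\beta(\delta)$.** For some $\delta>0$ and $\tilde\beta=(\beta^*)^{\delta/(2+\delta)}$,
$$\mathbb EX(E_{\mathbf o})^{2+\delta}<\infty,\qquad\int_1^\infty r^{d-1}\tilde\beta(r)\,dr<\infty,\qquad r^{2d-1}\beta^{**}(r)\to0\quad(r\to\infty).$$

Let $\widetilde Y,\widetilde Y'$ be independent copies of $Y,Y'$, and let $f\ge0$ be measurable. Yoshihara's inequality ([22], [14, Lemma 2.2]) gives
$$|\mathbb Ef(Y,Y')-\mathbb Ef(\widetilde Y,\widetilde Y')|\le4\beta(B,B')^{\frac\delta{2+\delta}}\max\{\|f(Y,Y')\|_{1+\delta/2},\|f(\widetilde Y,\widetilde Y')\|_{1+\delta/2}\}. \tag{2.2}$$

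### 2.3 Palm distributions and covariance measures

Let $\mathbb E^i$ be the Palm expectation given a point at $\mathbf o$ with mark in $C_i$, and let $\mathbb E^0=\mathbb E$. A *test function* is a bounded measurable map $\mathbb R^d\to\mathbb R^\ell$ with bounded support. For a test function $g$, the refined Campbell theorem yields
$$\mathbb E\int f(x,X_M-x)\,g(x)^\top\overline{\mathbf N}(dx)=\sum_i\lambda_i\int g_i(x)\,(\mathbb E^i-\mathbb E)f(x,X_M)\,dx. \tag{2.3}$$

Put $\xi(h)=\int h^\top d\overline{\mathbf N}$. Define
$$\gamma_{ij}(B)=\lambda_i\big(\mathbb E^iN_j(B\setminus\{\mathbf o\})-\lambda_j|B|\big),\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\Gamma=\Lambda\delta_{\mathbf o}+(\gamma_{ij}).$$
Then
$$\operatorname{Cov}(\xi(g),\xi(h))=\iint g(x)^\top\Gamma(dy)\,h(x+y)\,dx. \tag{2.4}$$

Let $\alpha$ be the reduced second factorial moment measure of $X$, and let $\bar\alpha$ be the sum of $\alpha$ and Lebesgue measure. The total variation measure $|\gamma|=\sum_{i,j}|\gamma_{ij}|$ is absolutely continuous with respect to $\bar\alpha$. Under Condition $\beta(\delta)$,
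$$|\gamma|(E_z)\lesssim\tilde\beta\big((|z|-1)/2\big)\qquad\text{for }|z|\ge3, \tag{2.5}$$
by Lemma 4.1 below; compare [14, Lemma 3.1]. Hence $|\gamma|$ is finite, $\operatorname{Var}\xi(h)\lesssim\|h\|_2^2$, and
$$\mathbf V_k=\operatorname{Cov}\mathbf N(W_k)\quad\text{satisfies}\quad\mathbf V_k/|W_k|\to\boldsymbol\Sigma=\Gamma(\mathbb R^d).$$

## 3 Results

### 3.1 Two side conditions

Call a unit vector $\nu$ *exceptional* if $\alpha(\nu^\perp)>0$. Since $\alpha(\{\mathbf o\})=0$, Fubini's theorem shows that the exceptional directions form a null set on the sphere. Let $\Theta_k$ be the law of the outer normal at a uniformly chosen point of $\partial W_k$.

**Condition $(\partial)$.** Every weak limit point of $\{\Theta_k\}$ gives mass zero to the set of exceptional directions.

For every process, this holds for balls and for the dilates of almost every rotation of a fixed convex body. It holds for every CAS if $X$ is isotropic or has a pair correlation function, since then no direction is exceptional.

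**Condition $(\Sigma)$.** Either $\boldsymbol\Sigma$ is invertible, or $\int\|y\|\,|\gamma|(dy)<\infty$.

By (2.5), Condition $(\Sigma)$ holds whatever $\boldsymbol\Sigma$ is, provided that
$$\int_1^\infty r^d\tilde\beta(r)\,dr<\infty. \tag{3.1}$$

### 3.2 Local limit theorems

Put $P_k(\mathbf n)=\mathbb P(\mathbf N(W_k)=\mathbf n)$. Let $\phi_k$ be the Gaussian density with mean $\mathbb E\mathbf N(W_k)$ and covariance matrix $\mathbf V_k$.

**Theorem 3.1.** *Let $d\ge2$, and let $X_M$ and the CAS $\{W_k\}$ satisfy Conditions $\beta(\delta)$, $(\partial)$ and $(\Sigma)$. Then $\mathbf V_k\asymp|W_k|\boldsymbol\Sigma+S_k\mathbf I$ as quadratic forms for large $k$, and*
$$\sum_{\mathbf n\in\mathbb Z^\ell}|P_k(\mathbf n)-\phi_k(\mathbf n)|\longrightarrow0, \tag{3.2}$$
$$\sum_{\mathbf n\in\mathbb Z^\ell}P_k(\mathbf n)\log\frac{P_k(\mathbf n)}{\phi_k(\mathbf n)}\longrightarrow0. \tag{3.3}$$

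Relation (3.3) is a counterpart of Barron's theorem [4]. It says that the entropy of $\mathbf N(W_k)$ is $\frac12\log\det(2\pi\mathrm e\mathbf V_k)+o(1)$. For balls, Condition $\beta(\delta)$ and (3.1) suffice, so that only moments and mixing rates have to be checked.

The assumptions of Theorem 3.1 do not imply a pointwise LLT when $\ell\ge3$, see Section 5.3. For the total number of points we obtain one under a further standard assumption. The process $X$ is *Brillinger-mixing* if its reduced factorial cumulant measures of all orders exist and have finite total variation. This holds for finitely dependent processes with moments of all orders. Sufficient β-mixing rates are given in [15].

**Theorem 3.2.** *In the situation of Theorem 3.1, let $\ell=1$ and $C_1=\mathbb M$, and let $X$ be Brillinger-mixing. Then*
$$\sqrt{\operatorname{Var}X(W_k)}\ \sup_{n\in\mathbb Z}\big|\mathbb P(X(W_k)=n)-\phi_k(n)\big|\longrightarrow0 .$$

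The hyperuniform case $\boldsymbol\Sigma=0$ is included.

### 3.3 Tests for the Palm mark distribution

Let $C_1,\dots,C_\ell$ partition $\mathbb M$, with $\ell\ge2$. Define
$$\mathbf Y_k=|W_k|^{-1/2}\big(N_i(W_k)-P_M^{\mathbf o}(C_i)X(W_k)\big)_{i<\ell},$$
$$T_k=\overline{\mathbf N}(W_k)^\top\mathbf V_k^{-1}\overline{\mathbf N}(W_k)-\frac{(X(W_k)-\lambda|W_k|)^2}{\operatorname{Var}X(W_k)}.$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.1:*

*(i) $\operatorname{Cov}\mathbf Y_k$ is invertible for large $k$, and $\mathbf Y_k^\top(\operatorname{Cov}\mathbf Y_k)^{-1}\mathbf Y_k$ converges in distribution to $\chi^2_{\ell-1}$;*

*(ii) $\sup_x|\mathbb P(T_k\le x\mid X(W_k))-\mathbb P(\chi^2_{\ell-1}\le x)|\to0$ in probability.*

The model-based test of [14, Section 6.2] approximates $\operatorname{Cov}\mathbf Y_k$ by simulation. By (i), the test based on this matrix keeps its asymptotic level when the limiting matrix is singular. Part (ii) gives a test that is valid conditionally on the observed number of points.

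## 4 Proofs

Throughout this section the assumptions of Theorem 3.1 are in force and $k$ is large. We mostly omit the index $k$.

### 4.1 An approximate integration by parts

**Lemma 4.1.** *Let $R\ge0$ and $n\ge2R+2$. Let $U,U'$ be complex functions of the configuration that depend only on the points in $K_R$ and in $K_n^c$, respectively. Suppose that $|U|\le1$ and $|U'|\le1+X(E_z)$ for some $z$. Then*
$$|\mathbb E^iUU'-\mathbb E^iU\;\mathbb EU'|\lesssim\tilde\beta(n/2),\qquad i=0,\dots,\ell.$$

*Proof.* Let $Y,Y'$ be the restrictions of $X_M$ to $K_{R+1/2}$ and $K_{n-1/2}^c$. Their mixing coefficient is at most $\beta^*(n/2)$. For $i=0$, apply (2.2) to the positive and negative parts of the real and imaginary parts of $UU'$. For $i\ge1$, do the same with
$$f(Y,Y')=\sum_{(x,\mathsf m)\in Y\cap(E_{\mathbf o}\times C_i)}U(Y-x)\,U'(Y'-x).$$
Its expectation is $\lambda_i\mathbb E^iUU'$ under the joint law. By stationarity it is $\lambda_i\mathbb E^iU\,\mathbb EU'$ under the product law. Both $L^{1+\delta/2}$-norms are bounded, by the Cauchy–Schwarz inequality. □

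Put
$$\varphi(h)=\mathbb E\,\mathrm e^{\mathrm i\xi(h)},\qquad\Phi(g,h)=\mathbb E\,\xi(g)\mathrm e^{\mathrm i\xi(h)},\qquad v(h)=(1-|\varphi(h)|^2)^{1/2}.$$
Since $v(h)$ is the standard deviation of $\mathrm e^{\mathrm i\xi(h)}$,
$$|\Phi(g,h)|\lesssim\|g\|_2\,v(h),\qquad|v(h)-v(h')|^2\le\operatorname{Var}\xi(h-h'). \tag{4.1}$$
A *majorant* of $h$ is a measurable function $\bar h$ with $\|h(x+y)\|\le\bar h(x)$ for all $x$ and all $y\in E_{\mathbf o}$.

**Lemma 4.2.** *For each $\varepsilon>0$ there are $R,\tau_0,c_\varepsilon>0$ and weights $w_z\ge0$ with $\sum_zw_z\le\varepsilon$ such that the following holds for all test functions $g,h$.*

*(a) If $\|h\|_\infty\le\tau_0$ and $\bar h$ is a majorant of $h$, then*
$$\big|\Phi(g,h)-\mathrm i\varphi(h)\operatorname{Cov}(\xi(g),\xi(h))\big|\le\sum_zw_z\!\int\!\|g(x)\|\bar h(x+z)\,dx+c_\varepsilon\|h\|_\infty\sqrt{\|g\|_\infty\|g\|_1}\;v(h).$$

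*(b) Without restriction on $\|h\|_\infty$,*
$$\Big|\Phi(g,h)-\varphi(h)\sum_i\lambda_i\!\int\! g_i(\mathrm e^{\mathrm ih_i}-1)\,dx\Big|\le\varepsilon\|h\|_\infty\|g\|_1+c\!\int\!\|g(x)\|\!\int_{K_{R+1}}\!\!\|h(x+y)\|\,\bar\alpha(dy)\,dx.$$

*Proof.* Let $R\ge2$ be an integer and $E^R=\bigcup_{|z|\le R}E_z$. Split $\xi(h(x+\cdot))=\zeta_x+\zeta_x'$ into the contributions of $E^R$ and of its complement. By (2.3),
$$\Phi(g,h)=\sum_i\lambda_i\int g_i(x)\,(\mathbb E^i-\mathbb E)\,\mathrm e^{\mathrm i(\zeta_x+\zeta'_x)}\,dx. \tag{4.2}$$

Remove the cubes $E_z$ from $\zeta'_x$ one at a time, in order of increasing $|z|$. This writes $\mathrm e^{\mathrm i\zeta'_x}-1$ as a finite telescoping sum. The term belonging to $z$ depends only on the points outside $K_{|z|-1}$, and it is bounded by $\bar h(x+z)(X(E_z)+\lambda)$. Lemma 4.1 with $U=1$ gives
$$|(\mathbb E^i-\mathbb E)\,\mathrm e^{\mathrm i\zeta'_x}|\lesssim\sum_{|z|>R}\tilde\beta\big((|z|-1)/2\big)\,\bar h(x+z). \tag{4.3}$$
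The coefficients on the right have an arbitrarily small sum if $R$ is large.

For (b), note that $\mathbb E|\zeta_x|$ and $\mathbb E^i|\zeta_x-h_i(x)|$ are both $\lesssim\int_{K_{R+1}}\|h(x+y)\|\,\bar\alpha(dy)$. Up to this error and (4.3), we may replace $\mathbb E^i\mathrm e^{\mathrm i(\zeta_x+\zeta'_x)}$ successively by
$$\mathrm e^{\mathrm ih_i(x)}\,\mathbb E^i\mathrm e^{\mathrm i\zeta'_x},\qquad\mathrm e^{\mathrm ih_i(x)}\,\mathbb E\mathrm e^{\mathrm i\zeta'_x},\qquad\mathrm e^{\mathrm ih_i(x)}\varphi(h).$$
Inserting this in (4.2) proves (b).

For (a), let $Z=X(E^R)+\lambda|E^R|$, which is integrable under each $\mathbb E^i$. For a level $a>0$ put $U_x=\zeta_x\mathbf 1\{Z\le a\}$. We have
$$\mathrm e^{\mathrm i(\zeta_x+\zeta'_x)}=\mathrm e^{\mathrm i\zeta'_x}+\mathrm e^{\mathrm i(\zeta_x+\zeta'_x)}(1-\mathrm e^{-\mathrm i\zeta_x}).$$
Both $|1-\mathrm e^{-\mathrm i\zeta_x}-\mathrm iU_x|$ and $|\zeta_x-U_x|$ are at most
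$$\big(Z\mathbf 1\{Z>a\}+\tau_0a^2\big)\sum_{|z|\le R}\bar h(x+z).$$
Let $\Upsilon=\int U_x(X_M-x)\,g(x)^\top\overline{\mathbf N}(dx)$. By (4.2), (4.3) and (2.3)–(2.5),
$$\big|\Phi(g,h)-\mathrm i\,\mathbb E\Upsilon\mathrm e^{\mathrm i\xi(h)}\big|+\big|\mathbb E\Upsilon-\operatorname{Cov}(\xi(g),\xi(h))\big|\le\sum_zw_z\int\|g(x)\|\bar h(x+z)\,dx .$$
Here $w_z=c\tilde\beta((|z|-1)/2)$ for $|z|>R$, and $w_z=c(\max_i\mathbb E^iZ\mathbf 1\{Z>a\}+\tau_0a^2)$ otherwise. Choosing first $R$, then $a$, then $\tau_0$, we achieve $\sum w_z\le\varepsilon$.

Since $|\mathbb E\Upsilon\mathrm e^{\mathrm i\xi(h)}-\varphi(h)\mathbb E\Upsilon|\le v(h)\sqrt{\operatorname{Var}\Upsilon}$, it remains to bound the variance. By (2.3),
$$\operatorname{Var}\Upsilon=\sum_i\lambda_i\int g_i(x)\sum_z(\mathbb E^i-\mathbb E)\big[U_x(\Upsilon_{x,z}-\mathbb E\Upsilon_{x,z})\big]\,dx,$$
where $\Upsilon_{x,z}=\int_{E_z}U_{x+y}(X_M-y)\,g(x+y)^\top\overline{\mathbf N}(dy)$. This variable depends only on the points in $z+K_{R+1}$. Moreover,
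$$|U_x|\le a\|h\|_\infty,\qquad|\Upsilon_{x,z}|\le a\|h\|_\infty\|g\|_\infty(X(E_z)+\lambda).$$
Use Lemma 4.1 for large $|z|$, and these bounds for the finitely many other $z$. The sum over $z$ is then at most a constant, depending on $\varepsilon$, times $\|h\|_\infty^2\|g\|_\infty$. This proves (a). □

We record a consequence. For every $c_0>0$ there are $\tau_1,c>0$ such that, whenever $\|g\|_\infty\le1$ and $\|h\|_\infty\le\tau\le\tau_1$,
$$|\operatorname{Cov}(\xi(g),\xi(h))|\ge c_0\tau\|g\|_1\quad\Longrightarrow\quad v(h)^2\ge c\min\{1,\tau^2\|g\|_1\}. \tag{4.4}$$
This is clear if $|\varphi(h)|<\frac12$. Otherwise, (4.1) and part (a) with $\varepsilon=c_0/4$ and $\bar h=\tau$ give $\tau\|g\|_1\lesssim\|g\|_1^{1/2}v(h)$.

### 4.2 Convex-geometric preparations

For a finite measure $\mu\ll\bar\alpha$ put
$$\omega_k(\mu,\eta)=\frac1{S_k}\int_{\partial W_k}\mu\{y:\operatorname{dist}(x+y,\partial W_k)\le\eta\}\,\mathcal H_{d-1}(dx).$$

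**Lemma 4.3.** $\lim_{\eta\to0}\limsup_{k\to\infty}\omega_k(\mu,\eta)=0$.

*Proof.* We use a rolling-ball argument, compare [21]. Call $x\in\partial W$ *$R$-regular* if it lies on a ball of radius $R$ contained in $W$. The set $W^-$ of centres of all balls of radius $R$ in $W$ is convex and contains a translate of $(1-R/\varrho)W$. The nearest-point map onto $W^-$ is a contraction, and it maps the $R$-regular points onto $\partial W^-$. So these points have surface measure at least $(1-R/\varrho)^{d-1}S$.

Fix $r$ and $\eta$, and let $R$ be large enough. At an $R$-regular point $x$ with normal $\nu$, the conditions $\|y\|\le r$ and $|y^\top\nu|>2\eta$ imply $\operatorname{dist}(x+y,\partial W)>\eta$. Letting $k\to\infty$ and then $r\to\infty$, we get
$$\limsup_k\omega_k(\mu,\eta)\le\limsup_k\int f_\eta\,d\Theta_k,\qquad f_\eta(\nu)=\mu\{y:|y^\top\nu|\le2\eta\}.$$
The bounded upper semicontinuous functions $f_\eta$ decrease to $\mu(\nu^\perp)$ as $\eta\downarrow0$. If the right-hand side stayed above some $\varepsilon>0$, a diagonal argument would give a limit point $\Theta$ with $\int\mu(\nu^\perp)\,\Theta(d\nu)\ge\varepsilon$. This contradicts Condition $(\partial)$. □

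**The sliding direction.** Number the axes so that the first carries the largest coordinate width $L$ of $W$. Translate $W$ so that $0\le x_1\le L$ on it, with the extremes attained at $x^-$ and $x^+$. Note that $L^d\ge|W|$.

By John's theorem [1], $W$ contains an ellipsoid whose $d$-fold dilate about its centre contains $W$. So $W$ lies in a strip of width $2d\varrho$, with normal $\nu$, say. If $|\nu_i|\ge1/(4d)$ for some $i\ge2$, all chords parallel to the $i$th axis have length at most $8d^2\varrho$. Otherwise $2d\varrho\ge|\nu^\top(x^+-x^-)|\ge L/2$, and this bound holds for every axis. Thus we may assume that it holds for the last coordinate vector $e$. Here $d\ge2$ is essential.

The projection $Q\subset\mathbb R^{d-1}$ of $W$ along $e$ then satisfies $|Q|\asymp S$. Let $z^0,z^\pm$ be the projections of an incentre of $W$ and of $x^\pm$, and set
$$Q'=\tfrac14(Q+z^0+z^++z^-).$$
Then $|Q'|\asymp S$, and $L/4\le x_1\le3L/4$ on $Q'$. By concavity, the chord of $W$ over $z\in Q'$ has length at least $\varrho/2$. We denote its upper endpoint by $\hat z$.

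**Slabs and gaps.** A convex body in $\mathbb R^n$ of $x_1$-width $L$ has sections $\{x_1=a\}$ of content at most $n/L$ times its volume. In particular, the sections of $Q$ have content $\lesssim S/L$.

Let $m\ge1$ be an integer and $1\le b\le c_1L/m$. Choose $a_1<\dots<a_{m-1}$ so that the hyperplanes $\{x_1=a_j\}$ cut $Q'$ into parts of equal volume. Let $H_0$ be the union of the *gaps* $\{a_j<x_1\le a_j+b\}$. For a small $c_1=c_1(d)\le1/8$, the complement of $H_0$ consists of $m$ *slabs* $H_1,\dots,H_m$, and the part $Q_j$ of $Q'$ in $H_j$ satisfies $|Q_j|\asymp S/m$.

For $0\le u\le b$ and $j=0,\dots,m$ put
$$f_{j,u}=\mathbf 1_{H_j}(\mathbf 1_{W+ue}-\mathbf 1_W),\qquad\mathbf D_j(u)=\int f_{j,u}\,d\mathbf N .$$
These vectors are centred, and their sum is $\mathbf D(u)=\mathbf N(W+ue)-\mathbf N(W)$. Let $\mathbf D'=\mathbf D_1+\dots+\mathbf D_m$, and let $\mathbf D^*$ be the sum of independent copies of the processes $\mathbf D_1,\dots,\mathbf D_m$.

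We write $\|\nabla f\|$ for the total variation of the gradient of $f$, so that $\|f(\cdot+y)-f\|_1\le\|y\|\,\|\nabla f\|$.

**Lemma 4.4.** *(a) For $0\le u\le b$,*
$$\|f_{0,u}\|_1\lesssim uSmb/L,\qquad\|\nabla f_{0,u}\|\lesssim Smb/L,\qquad\sum_{j\ge1}\|\nabla f_{j,u}\|\lesssim S.$$
*(b) The total variation distance between the laws of the processes $\mathbf D'$ and $\mathbf D^*$ is $\lesssim m(L/b)^{2d-1}/|W|$.*

*Proof.* (a) A line parallel to $e$ meets $W\triangle(W+ue)$ in length at most $2u$. This gives the first bound. It also shows that each face of a gap contributes $\lesssim uS/L$ to the gradients, and the third bound follows.

For the second bound it remains to show that the part of $\partial W$ in one gap has area $\lesssim Sb/L$. At a point $x$ of this part we have $L/4\le x_1\le7L/8$, and the normal satisfies $\nu^\top(x^\pm-x)\le0$. Hence $|\nu_1|\le8\sum_{i\ge2}|\nu_i|$, and so $1\le9\sum_{i\ge2}|\nu_i|$. The integral of $|\nu_i|$ over this part is twice the volume of the projection of $W$ along the $i$th axis within the gap. By the section bound, this is $\lesssim Sb/L$.

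(b) The part of $W\oplus[0,b]e$ in $\{x_1\le a_j\}$ lies in a translate of $K_L$ with one face in $\{x_1=a_j\}$. The slab $H_{j+1}$ lies outside the concentric translate of $K_{L+b}$. Separating the slabs one at a time gives the bound $mL^{d-1}\beta^{**}(b)\lesssim m(L/b)^{2d-1}L^{-d}$. □

**Double layers.** Let $0<\eta\le s\le\varrho/4$. Consider a finite sum
$$h=\sum_rt_r\mathbf 1_{W+u_re},\qquad t_r\in\mathbb R^\ell,\quad u_r\in[0,s],\quad|u_r-u_1|>\eta\ \text{ for }r\ne1 .$$
For a unit vector $\theta\in\mathbb R^\ell$ and $j\ge1$ put
$$G_j=\{\hat z+ue:z\in Q_j,\ u_1-\eta<u\le u_1\},\qquad g^{(j)}=\theta(\mathbf 1_{G_j}-\mathbf 1_{G_j+\eta e}),\qquad h^{(j)}=h\mathbf 1_{H_j}. \tag{4.5}$$
Then $\|g^{(j)}\|_1=2|G_j|\asymp\eta S/m$. A point $\hat z+ue$ of either layer lies in $W+u_re$ exactly when $u\le u_r$. So $h^{(j)}$ is constant on $G_j$ and on $G_j+\eta e$, and the first value minus the second is $t_1$.

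Let $G=\{\hat z+ue:z\in Q',\,-\eta<u\le0\}$ and $\Delta=W\triangle(W-\eta e)$, and define
$$\kappa_\eta(u)=\frac1{\eta S}\int_G|\gamma|(\Delta+ue-x)\,dx.$$
By (2.4), the covariance of $\xi(g^{(j)})$ and $\xi(h^{(j)})$ equals
$$\int_{G_j}\int\theta^\top\Gamma(dy)\big[h^{(j)}(x+y)-h^{(j)}(x+y+\eta e)\big]\,dx.$$
Separating the atom $\Lambda\delta_{\mathbf o}$, we obtain
$$\sum_{j\ge1}\Big|\operatorname{Cov}(\xi(g^{(j)}),\xi(h^{(j)}))-|G_j|\,\theta^\top\Lambda t_1\Big|\le\eta S\sum_r\|t_r\|\,\kappa_\eta(u_r-u_1). \tag{4.6}$$
The set $\Delta$ lies within distance $\eta$ of $\partial W$, and it meets each line parallel to $e$ in length at most $2\eta$. Therefore
$$\kappa_\eta(0)\le\omega_k(|\gamma|,2\eta),\qquad\int_{\mathbb R}\kappa_\eta(u)\,du\lesssim\eta. \tag{4.7}$$

### 4.3 Order of the covariance matrix and weak convergence

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto the range and the kernel of $\boldsymbol\Sigma$, and put
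$$\mathbf A=\sqrt{|W|}\,\Pi+\sqrt S\,\Pi^\perp .$$
If $\boldsymbol\Sigma\theta=0$ and $|f|\le1$, then (2.4) and Condition $(\Sigma)$ give
$$\operatorname{Var}\xi(\theta f)=-\tfrac12\int\|f(\cdot+y)-f\|_2^2\;\theta^\top\Gamma(dy)\theta\lesssim\|\theta\|^2\,\|\nabla f\|. \tag{4.8}$$

**Lemma 4.5.** *We have $\mathbf V\asymp\mathbf A^2$, and for every $t\in\mathbb R^\ell$,*
$$\mathbb E\exp\big(\mathrm it^\top\mathbf A^{-1}\overline{\mathbf N}(W)\big)-\exp\big(-\tfrac12t^\top\mathbf A^{-1}\mathbf V\mathbf A^{-1}t\big)\longrightarrow0 .$$

*Proof.* The upper bound on $\mathbf V$ follows from (4.8) and $\mathbf V/|W|\to\boldsymbol\Sigma$. The same two facts give
$$(t^\top\mathbf Vt)^{1/2}\ge c\sqrt{|W|}\,\|\Pi t\|-c'\sqrt S\,\|t\|.$$
Next apply (4.6) with $m=1$, $h=t\mathbf 1_W$, $\theta=t/\|t\|$ and a small fixed $\eta$. By (4.7) and Lemma 4.3, the covariance is $\gtrsim\eta S\|t\|$, whereas $\operatorname{Var}\xi(g^{(1)})\lesssim\eta S$. Hence $t^\top\mathbf Vt\gtrsim S\|t\|^2$. The two lower bounds together give $\mathbf V\gtrsim\mathbf A^2$.

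For $R\ge1$ let $f_R$ be the convolution of $\mathbf 1_W$ with the uniform density on $K_R$. Then
$$\|f_R(\cdot+y)-f_R\|_2^2\lesssim S\|y\|\min\{1,\|y\|/R\}.$$
By the identity in (4.8), $S^{-1}\operatorname{Var}\xi(f_R\Pi^\perp t)\to0$ as $R\to\infty$, uniformly in $k$. So it suffices to prove, for fixed $R$, that $\varphi(h)-\exp(-\frac12\operatorname{Var}\xi(h))\to0$, where
$$h=g'+g'',\qquad g'=|W|^{-1/2}\mathbf 1_W\Pi t,\qquad g''=S^{-1/2}(\mathbf 1_W-f_R)\Pi^\perp t .$$

Comparing $W$ with its dilates about an incentre gives $|\partial W\oplus K_{R+1}|=O(S)$. Hence $h$ has a majorant that is bounded in $L^2$, and $\|g\|_\infty\|g\|_1$ is bounded for $g=g',g''$. Also $\|h\|_\infty\to0$. Lemma 4.2(a), applied to $g'$ and $g''$ with arbitrary $\varepsilon$, now yields
$$\frac d{du}\varphi(uh)=\mathrm i\,\Phi(h,uh)=-u\operatorname{Var}\xi(h)\,\varphi(uh)+o(1)$$
uniformly in $u\in[0,1]$. Integrating this equation completes the proof. □

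### 4.4 Averages along the sliding window

A *band* is a symmetric Borel set $\mathcal T\subseteq[-\frac{3\pi}2,\frac{3\pi}2]^\ell$ such that, for all $t,t'\in\mathcal T$,
$$\|\Pi\mathbf At'\|\le4\|\Pi\mathbf At\|+2,\qquad\|\Pi^\perp\mathbf At'\|\le4\|\Pi^\perp\mathbf At\|+2 .$$
Put $q_t(u)=S\big(u\|\Pi t\|^2+\min\{u,1\}\|\Pi^\perp t\|^2\big)$. We call $(m,b,\sigma,s)$ *admissible* for $\mathcal T$ if
$$1\le b\le c_1L/m,\qquad0<\sigma\le s\le\min\{b,\varrho/4\},\qquad q_t(\sigma)\ge m,\quad q_t(s)\le\sqrt S\quad(t\in\mathcal T).$$

**Lemma 4.6.** *For each integer $p\ge1$ there are $m_0,k_0,c>0$ with the following property. Let $k\ge k_0$ and $m\ge m_0$, and let $(m,b,\sigma,s)$ be admissible for a band $\mathcal T$. Then there is a symmetric Borel set $\mathcal N\subset\mathbb R$ with $|\mathcal N|\lesssim\sigma$ such that*
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{r=1}^{2p}t_r^\top\mathbf D^*(u_r)\Big)\Big|\le\mathrm e^{-c\sqrt m}$$
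*for all $t_r\in\mathcal T$ and $u_r\in[0,s]$ with $u_1\notin\mathcal N$ and $u_r-u_1\notin\mathcal N$ for $r\ge2$.*

*Proof.* Put $u_0=0$, $t_0=-\sum_{r\ge1}t_r$ and $h=\sum_{r\ge0}t_r\mathbf 1_{W+u_re}$. The left-hand side equals
$$\prod_{j\ge1}|\varphi(h^{(j)})|\le\exp\Big(-\tfrac12\sum_{j\ge1}v(h^{(j)})^2\Big).$$
It therefore suffices to show that
$$v(h^{(j)})^2\gtrsim m^{-1/2}\quad\text{for at least half of the indices }j. \tag{4.9}$$

Let $\varepsilon>0$ be a small constant, to be fixed in Case 1. By (4.7) and Lemma 4.3 there is $\eta_0\le1$ such that $\kappa_\eta(0)\le\varepsilon$ for all $\eta\le\eta_0$ and large $k$. Set $\eta=\min\{\sigma,\eta_0\}$ and
$$\mathcal N=[-\sigma,\sigma]\cup\{u:\kappa_\eta(u)+\kappa_\eta(-u)>\varepsilon\}.$$
By (4.7), $|\mathcal N|\lesssim\sigma$. In the first two cases we suppose that
$$S\min\{\sigma,1\}\|t_1\|^2\ge\sqrt m. \tag{4.10}$$
Then $\|t_1\|\ge S^{-1/2}$. The band property gives $\|t_r\|\le12\|t_1\|$ for $r\ge1$, so that $\sum_{r\ge0}\|t_r\|\le\tau:=48p\|t_1\|$. Let $\tau_1$ be the constant in (4.4) for $c_0=\min_i\lambda_i/(192p)$.

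**Case 1: (4.10) holds and $\tau\le\tau_1$.** Use (4.5) with $\theta=t_1/\|t_1\|$. The right-hand side of (4.6) is at most $\varepsilon\eta S\tau$. Each main term is at least $|G_j|\|t_1\|\min_i\lambda_i\asymp\eta S\tau/m$. So if $\varepsilon$ is small, at least half of the $j$ satisfy
$$\operatorname{Cov}(\xi(g^{(j)}),\xi(h^{(j)}))\ge\tfrac12|G_j|\|t_1\|\min_i\lambda_i=c_0\tau\|g^{(j)}\|_1.$$
By (4.10), $\tau^2\|g^{(j)}\|_1\gtrsim m^{-1/2}$. Thus (4.4) gives (4.9).

**Case 2: (4.10) holds and $\tau>\tau_1$.** Now $q_{t_1}(s)\le\sqrt S$ forces $s\lesssim S^{-1/2}$, and hence $\eta=\sigma$ for large $k$. Some coordinate $t_{1,i}$ of $t_1$ is bounded away from zero. As $|t_{1,i}|\le3\pi/2$, we have $|\mathrm e^{\mathrm it_{1,i}}-1|\gtrsim1$.

Let $\theta$ be the $i$th unit vector, and apply Lemma 4.2(b) to $g^{(j)}$ and $h^{(j)}$. The factor multiplying $\varphi(h^{(j)})$ has modulus
$$\lambda_i|G_j|\,|\mathrm e^{\mathrm it_{1,i}}-1|\ge c_2\|g^{(j)}\|_1 .$$
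Since $\|h\|_\infty\lesssim1$, we can choose $R$ so that the first error term is at most $c_2\|g^{(j)}\|_1/8$.

The function $h$ vanishes at distance more than $s$ from $\partial W$. So the second error terms have sum $\lesssim\sigma S\,\omega_k(\bar\alpha|_{K_{R+1}},3s)$, which is $o(\sigma S)$ by Lemma 4.3. For large $k$, at least half of them are therefore at most $c_2\|g^{(j)}\|_1/8$. For these $j$, either $|\varphi(h^{(j)})|<\frac12$, or (4.1) gives
$$v(h^{(j)})^2\gtrsim\|g^{(j)}\|_1\asymp\sigma S/m\gtrsim m^{-1/2}.$$

**Case 3: (4.10) fails.** From $q_{t_1}(\sigma)\ge m$ we deduce, for large $m$,
$$S\sigma\|\Pi t_1\|^2\ge m/2,\qquad\sigma\ge\sqrt m/2,\qquad S\|t_1\|^2<\sqrt m .$$
In particular $\|\Pi\mathbf At_1\|\ge1$. The band property then gives $\|\Pi h\|_\infty\lesssim\|\Pi t_1\|$ and $\|\Pi^\perp t_r\|^2\lesssim\sqrt m/S$. Also $\|t_1\|^2\le S^{-1/2}$, because $q_{t_1}(s)\le\sqrt S$.

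This time use (4.5) with layers of thickness $\sigma$ and with $\theta=\Pi t_1/\|\Pi t_1\|$. The upper and lower faces of the $G_j$ have total area at most $2S$. Since $Q$ contains a ball of radius $\varrho$, their lateral faces have total area $\lesssim\sigma(S/\varrho+mS/L)\lesssim S$. Hence at least three quarters of the $j$ satisfy $\|\nabla\mathbf 1_{G_j}\|\lesssim|G_j|/\sigma$. For these $j$, by (2.4),
$$\Big|\operatorname{Cov}(\xi(g^{(j)}),\xi(\Pi h^{(j)}))-|G_j|\,\theta^\top\boldsymbol\Sigma t_1\Big|\lesssim|G_j|\,\|\Pi t_1\|\int\min\{1,\|y\|/\sigma\}\,|\gamma|(dy).$$
The integral is small for large $m$, while $\theta^\top\boldsymbol\Sigma t_1\gtrsim\|\Pi t_1\|$. Since $\|\Pi t_1\|^2|G_j|\gtrsim1$, (4.4) yields $v(\Pi h^{(j)})\gtrsim1$.

Finally, $\Pi^\perp h^{(j)}=\sum_{r\ge1}f_{j,u_r}\Pi^\perp t_r$. By (4.8) and Lemma 4.4(a), $\sum_j\operatorname{Var}\xi(\Pi^\perp h^{(j)})\lesssim\sqrt m$. So at least three quarters of these variances are $\lesssim m^{-1/2}$. For large $m$, the second inequality in (4.1) gives $v(h^{(j)})\gtrsim1$ for at least half of the $j$. □

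**Lemma 4.7.** *In the situation of Lemma 4.6, let $F(y)=\int_{\mathcal T}\mathrm e^{\mathrm it^\top y}\widehat F(dt)$, where $\widehat F$ is a complex measure of total variation $\|\widehat F\|$, and suppose that $|F|\le1$. Put $\mathcal L(y)=s^{-1}\int_0^s|F(y+\mathbf D^*(u))|\,du$. Then, for every $y\in\mathbb R^\ell$ and every interval $I\subseteq[0,s]$,*
$$\Big\|\frac1s\int_IF(y+\mathbf D^*(u))\,du\Big\|_{2p}\lesssim\Big(\frac\sigma s\Big)^{1/2}\Big(\frac\sigma s+\|\mathcal L(y)\|_p\Big)^{1/2}+\|\widehat F\|\,\mathrm e^{-c\sqrt m/(2p)} .$$

*Proof.* Expand $\mathbb E|\int_IF(y+\mathbf D^*(u))\,du|^{2p}$ as an integral over $(u_1,\dots,u_{2p})\in I^{2p}$, and put $u_0=0$. Form a graph on $\{0,\dots,2p\}$ by joining $r\ne r'$ when $u_r-u_{r'}\in\mathcal N$. By the Fourier representation and Lemma 4.6, the tuples for which some $r\ge1$ is isolated contribute at most $(s\|\widehat F\|)^{2p}\mathrm e^{-c\sqrt m}$.

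For any other tuple, at most $p$ components do not contain $0$. Choose a rooted spanning forest in which $0$ is a root. Bound $|F|$ by $1$ at all vertices other than roots, and integrate from the leaves inwards. Each such vertex yields a factor $|\mathcal N|\lesssim\sigma$, and each root other than $0$ yields $s\mathcal L(y)$. Summing over the finitely many forests, these tuples contribute $\lesssim\sigma^p\,\mathbb E(\sigma+s\mathcal L(y))^p$. □

### 4.5 Proof of Theorem 3.1

The assertion on $\mathbf V_k$ is contained in Lemma 4.5. We write $\mathbf N$ and $\overline{\mathbf N}$ for $\mathbf N(W)$ and $\overline{\mathbf N}(W)$.

**Step 1. Decomposition into bands.** Let $\Psi:\mathbb R^\ell\to[0,1]$ be smooth, supported in $[-\frac{3\pi}2,\frac{3\pi}2]^\ell$ and equal to $1$ near the origin, with $2\pi\mathbb Z^\ell$-translates that sum to $1$. Let $\psi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $J\ge1$ put $\psi_J(x)=\psi_0(2^{-J}x)-\psi_0(2^{1-J}x)$. Define
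$$\mathcal K_{J_1J_2}(y)=(2\pi)^{-\ell}\int\Psi(t)\,\psi_{J_1}(\|\Pi\mathbf At\|)\,\psi_{J_2}(\|\Pi^\perp\mathbf At\|)\,\mathrm e^{\mathrm it^\top y}\,dt$$
and $P_{J_1J_2}(\mathbf n)=\mathbb E\,\mathcal K_{J_1J_2}(\mathbf N-\mathbf n)$. By Fourier inversion, $P=\sum_{J_1,J_2\ge0}P_{J_1J_2}$.

Let $P^{(J)}$ be the sum over $J_1,J_2\le J$. Substituting $\mathbf A^{-1}t$ for $t$, and using Lemma 4.5 with dominated convergence, we find
$$\det\mathbf A\;\sup_{\mathbf n}|P^{(J)}(\mathbf n)|\le c_32^{J\ell},\qquad\limsup_{k\to\infty}\ \det\mathbf A\;\sup_{\mathbf n}|P^{(J)}(\mathbf n)-\phi(\mathbf n)|\lesssim\mathrm e^{-c4^J}. \tag{4.11}$$
The set $\Omega_J=\{\mathbf n\in\mathbb Z^\ell:\|\mathbf A^{-1}(\mathbf n-\mathbb E\mathbf N)\|\le2^J\}$ satisfies
$$\#\Omega_J\lesssim2^{J\ell}\det\mathbf A,\qquad\mathbb P(\mathbf N\notin\Omega_J)\lesssim4^{-J}. \tag{4.12}$$

**Step 2. The contribution of one band.** We claim that, for all $k$ and $J=\max\{J_1,J_2\}$ beyond fixed thresholds,
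$$\sum_{\mathbf n\in\Omega_J}|P_{J_1J_2}(\mathbf n)|\lesssim2^{-J/(80d)}. \tag{4.13}$$
The support $\mathcal T$ of the integrand defining $\mathcal K_{J_1J_2}$ is a band. We may assume that it is non-empty. Then $2^J\lesssim\sqrt{|W|}\lesssim S$ by (2.1).

The left-hand side of (4.13) equals $\mathbb EF(\overline{\mathbf N})$, where
$$F(y)=\sum_{\mathbf n\in\Omega_J}\operatorname{sign}P_{J_1J_2}(\mathbf n)\;\mathcal K_{J_1J_2}(y+\mathbb E\mathbf N-\mathbf n).$$
The kernel is the convolution of a fixed Schwartz function, coming from $\Psi$, with a function whose $L^1$-norm is bounded, by scaling. Hence $\|F\|_\infty\lesssim1$. Also $\|\widehat F\|\lesssim\#\Omega_J\,|\mathcal T|\lesssim4^{J\ell}$.

Put $\mathbf B=2^{-J_1}\sqrt{|W|}\,\Pi+2^{-J_2}\sqrt S\,\Pi^\perp$. Since $\|\mathbf Bt\|\le3$ on $\mathcal T$, Bernstein's inequality for band-limited functions gives
$$|F(y)-F(y')|\lesssim\|\mathbf B^{-1}(y-y')\|. \tag{4.14}$$

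Let $\bar q(u)=4^{J_1}uS/|W|+4^{J_2}\min\{u,1\}$. For $t\in\mathcal T$ and $u\le\varrho$,
$$(\bar q(u)-d-1)/4\le q_t(u)\le4\bar q(u).$$
Define $m,b,s,\sigma$ by
$$m=\lceil2^{J/(20d)}\rceil,\qquad b=L/m^5,\qquad\bar q(s)=m^3,\qquad\sigma=s/m .$$
Then $s\le m^34^{-J}\varrho$, and $\bar q(\sigma)\ge m^2$ by concavity. Moreover $L\ge\varrho$, $L\gtrsim4^{J/d}$ and $S\gtrsim2^J$. So these parameters are admissible for large $J$.

By stationarity, $\overline{\mathbf N}+\mathbf D(u)$ has the same law as $\overline{\mathbf N}$. Therefore
$$\mathbb EF(\overline{\mathbf N})=\mathbb E\,\frac1s\int_0^sF(\overline{\mathbf N}+\mathbf D(u))\,du. \tag{4.15}$$
We modify the right-hand side three times.

1. *Removing the gaps.* By Lemma 4.4(a) and (4.8), $\mathbb E\|\mathbf B^{-1}\mathbf D_0(u)\|^2\lesssim\bar q(s)mb/L=1/m$. By (4.14), replacing $\mathbf D$ by $\mathbf D'$ costs $O(m^{-1/2})$.
2. *Discretizing the starting point.* Let $\mathcal Y$ be a $1/m$-net of the centred ball of radius $4^J$ in the norm $\|\mathbf B^{-1}\cdot\|$, with $\#\mathcal Y\lesssim8^{J\ell}$. Since $\mathbb E\|\mathbf B^{-1}\overline{\mathbf N}\|^2\lesssim4^J$, replacing $\overline{\mathbf N}$ by a nearest point of $\mathcal Y$ costs $O(1/m+4^{-J})$. We then bound the integral by its maximal modulus over $\mathcal Y$.
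3. *Decoupling the slabs.* This maximum is a bounded functional of $\mathbf D'$ alone. By Lemma 4.4(b), replacing $\mathbf D'$ by $\mathbf D^*$ costs $O(m^{10d}4^{-J})=O(2^{-J})$.

Now apply Lemma 4.7 with $p=120d\ell$, for which $(\#\mathcal Y)^{1/(2p)}\lesssim m^{1/4}$. We obtain
$$\mathbb EF(\overline{\mathbf N})\lesssim m^{-1/2}+\mathbb E\max_{y\in\mathcal Y}\Big|\frac1s\int_0^sF(y+\mathbf D^*(u))\,du\Big|\lesssim m^{-1/2}+m^{1/4}\big(m^{-1/2}+4^{J\ell}\mathrm e^{-c\sqrt m}\big).$$
The last expression is $\lesssim m^{-1/4}$, which proves (4.13).

**Step 3. Total variation.** Summing (4.13) over all bands beyond level $J$ gives, for all large $J$ and $k$,
$$\sum_{\mathbf n\in\Omega_J}|P(\mathbf n)-P^{(J)}(\mathbf n)|\lesssim2^{-J/(100d)}. \tag{4.16}$$
With (4.11) and (4.12), this shows that $\limsup_k\sum_{\Omega_J}|P-\phi|\to0$ as $J\to\infty$. The smallest eigenvalue of $\mathbf V$ tends to infinity, so $\sum_{\mathbf n}\phi(\mathbf n)\to1$ by Poisson summation. Together with (4.12), this controls both masses outside $\Omega_J$ and proves (3.2).

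**Step 4. Relative entropy.** If $P(\mathbf n)\det\mathbf A>2c_32^{J\ell}$, then $P(\mathbf n)\le2|P(\mathbf n)-P^{(J)}(\mathbf n)|$ by (4.11). Hence, by (4.12) and (4.16),
$$\mathbb P\big(P(\mathbf N)\det\mathbf A>2c_32^{J\ell}\big)\lesssim2^{-J/(100d)}.$$
So $\log^+(P(\mathbf N)\det\mathbf A)$ is uniformly integrable. The same is true of $\|\mathbf V^{-1/2}\overline{\mathbf N}\|^2$, which has mean $\ell$ and converges in distribution to $\chi^2_\ell$. Now
$$\log^+\frac{P(\mathbf N)}{\phi(\mathbf N)}\le c+\log^+(P(\mathbf N)\det\mathbf A)+\tfrac12\|\mathbf V^{-1/2}\overline{\mathbf N}\|^2,$$
and the left-hand side tends to $0$ in probability by (3.2). Thus the upper limit in (3.3) is at most $0$. By Jensen's inequality, the sum in (3.3) is at least $-\log\sum_{\mathbf n}\phi(\mathbf n)$, which tends to $0$. □

### 4.6 Proof of Theorem 3.2

Write $N=X(W)$. For $|h|\le1$, Brillinger mixing bounds each cumulant of $\xi(h)$ by a multiple of $\|h\|_1$. So, for every $p$,
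$$\|\xi(h)\|_{2p}\lesssim(1+\|h\|_1)^{1/2}. \tag{4.17}$$
Now $\mathbf A=A$ is a scalar, and only one of the indices $J_1,J_2$ can be non-zero. We call it $J$, and write $\mathcal K_J$ and $P_J$. Put $P^*=\max_nP(n)$. We shall show that, for large $J$ and $k$,
$$A\sup_n|P_J(n)|\lesssim2^{-J/(400d)}(AP^*+1). \tag{4.18}$$
This suffices. Summing (4.18) over $J>J_0$ with $J_0$ large, and using the first bound in (4.11), we get $AP^*\le c+\frac12AP^*$. So $AP^*$ is bounded, and the theorem follows from (4.18) and the second bound in (4.11).

**Step 1. Parameters.** Let $w=2^{-J}A$. If the band is non-empty, then $w\ge1/(3\pi)$. By scaling, $F=w\mathcal K_J$ satisfies
$$\|\widehat F\|\lesssim1,\qquad|F'|\lesssim1/w,\qquad|F(y)|\lesssim(1+|y|/w)^{-2p}.$$
Choose
$$m=\lceil2^{J/(400d)}\rceil,\qquad b=L/m^{93},\qquad\sigma=m^2w^2/S,\qquad s=m^{40}\sigma .$$
Then $s\le m^{42}4^{-J}\varrho$, and $s\le1$ if $\boldsymbol\Sigma=0$. So $q_t(u)=Sut^2$ for $u\le s$, and the parameters are admissible for large $J$. Fix $p$ so large that $m^{94-2p}\le2^{-3J/2}$.

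**Step 2. An improved averaging bound.** For $0\le r<m^{10}$ put $t_r=r/(2wm^{10})$. For $r\ge1$, the parameters $(m,b,m^{20}\sigma,s)$ are admissible for the band $\{\pm t_r\}$. Lemma 4.7 gives
$$\Big\|\frac1s\int_0^s\mathrm e^{\mathrm it_rD^*(u)}du\Big\|_{2p}\lesssim m^{-10}.$$
We use the bounds
$$\mathbf 1\{|y|\le w\}\le2\Big|m^{-10}\sum_r\mathrm e^{\mathrm it_ry}\Big|^2,\qquad|F(y)|\lesssim\sum_{a\in\mathbb Z}\frac{\mathbf 1\{|y-aw|\le w\}}{1+a^2}.$$
Expanding the square shows that $\|\mathcal L(y)\|_p\lesssim m^{-10}$ for all $y$. A second application of Lemma 4.7 then gives
$$\Big\|\frac1s\int_IF(y+D^*(u))\,du\Big\|_{2p}\lesssim m^{-25}.$$

Discretize $|y|\le3wm^{22}$ with mesh $wm^{-24}$, and the endpoints of $I$ with mesh $sm^{-24}$. There are $O(m^{94})$ choices. By Markov's inequality and Lemma 4.4(b),
$$\sup_{|y|\le3wm^{22}}\ \sup_I\Big|\frac1s\int_IF(y+D'(u))\,du\Big|\lesssim m^{-24} \tag{4.19}$$
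outside an event of probability $\lesssim m^{94-2p}+m^{186d}4^{-J}\lesssim2^{-3J/2}$.

**Step 3. The gaps.** The set $Z_0=H_0\cap\bigcup_{0\le u\le s}W\triangle(W+ue)$ has volume $\lesssim sSmb/L=w^2m^{-50}$. By (4.17), the following holds outside an event of probability $\lesssim m^{-2p}$.

- If $w>m^{25}$, then $(ws)^{-1}\int_0^s|D_0(u)|\,du\le m^{-24}$.
- If $w\le m^{25}$, then $X(Z_0)\le m$. In this case $|D_0|\le m$, and $[0,s]$ splits into at most $2m+1$ intervals on which $D_0$ is constant.

Let $\mathcal I=s^{-1}\int_0^sF(N-n+D(u))\,du$. In both cases, (4.19) shows that $|\mathcal I|\lesssim m^{-23}$ on $\{|N-n|\le2wm^{22}\}$, apart from the exceptional events.

**Step 4. Conclusion.** Since $sS=w^2m^{42}$, (4.17) gives $\mathbb P(|D(u)|>wm^{22})\lesssim m^{-2p}$. By the decay of $F$, the event $\{|N-n|>2wm^{22}\}$ thus contributes $\lesssim m^{-2p}$ to $\mathbb E|\mathcal I|$. As in (4.15), $wP_J(n)=\mathbb E\mathcal I$. Hence
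$$A|P_J(n)|\le2^J\,\mathbb E|\mathcal I|\lesssim2^J\big(m^{-23}\,wm^{22}P^*+2^{-3J/2}\big)=m^{-1}AP^*+2^{-J/2}.$$
This proves (4.18). □

### 4.7 Proof of Corollary 3.3

The vector $\mathbf Y_k$ is the image of $\overline{\mathbf N}(W_k)$ under a linear map of rank $\ell-1$. So (i) follows from Lemma 4.5.

For (ii), normalize $\phi_k$ to a probability on $\mathbb Z^\ell$, and condition both this law and $P_k$ on the coordinate sum. The expected total variation distance between the conditional laws is at most twice the distance between the joint laws, so it tends to $0$.

Under the conditional Gaussian law, the vector $\mathbf n'$ of the first $\ell-1$ coordinates has weights proportional to $\exp(-T_k/2)$. Here $T_k=(\mathbf n'-a)^\top\mathbf R_k(\mathbf n'-a)$ for some centre $a$, and the positive definite matrix $\mathbf R_k$ represents $\mathbf V_k^{-1}$ on the vectors with sum zero. Since $\mathbf R_k\to0$, a Riemann sum approximation shows that the conditional law of $T_k$ tends to $\chi^2_{\ell-1}$, uniformly in $a$. □

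## 5 Examples

### 5.1 Poisson-based models

The moving average model of [14, Section 6.1] is finitely dependent and has Poisson locations. So Theorem 3.1 holds for it along every CAS.

The Cox process on the boundary of a Boolean model with convex grains, marked by outer normals, satisfies Condition $\beta(\delta)$ if the grain radius has a finite moment of order greater than $2d$ [14, Lemma 5.2]. Its counts are conditionally independent Poisson variables, so $\boldsymbol\Sigma\ge\Lambda$. Theorem 3.1 applies for balls, and for every CAS if the grains are isotropic.

Next, replace each point of a unit-rate Poisson process by one point with mark 1 and two points with mark 2, placed independently and uniformly in the surrounding unit ball. Then $\boldsymbol\Sigma=(1,2)^\top(1,2)$ is singular, and every cluster inside the window contributes an even number to $N_2$. Both classical obstacles are present, yet Theorem 3.1 holds on the full lattice $\mathbb Z^2$ for every CAS.

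### 5.2 The dimension and Condition $(\partial)$

Replace each point $x$ of a unit-rate Poisson process by the $2^d$ points of $x+\{0,1\}^d$. The result is finitely dependent, has moments of all orders, and has $\boldsymbol\Sigma=4^d$. A cluster has an odd number of points in $W_k=[0,k]^d$ exactly when $x$ lies in one of $2^d$ unit cubes at the corners. Hence
$$\mathbb E(-1)^{X(W_k)}=\exp(-2^{d+1})\qquad\text{for all }k\ge1,$$
whereas $\sum_n(-1)^n\phi_k(n)\to0$.

So both theorems fail for $d=1$, and for $d\ge2$ they fail without Condition $(\partial)$. For $d\ge2$ the same process satisfies both theorems in balls.

### 5.3 Condition $(\Sigma)$ and the mode of convergence

Let $a>d$. Consider a Poisson process of pairs $(x,R)$, $R\ge1$, with intensity $R^{-1-d-a}\,dx\,dR$. The mean number of balls $B(x,3R)$ with $R\ge r$ that meet the boundary of $K_u$, or that of $B(\mathbf o,u)$, is
$$\lesssim u^{d-1}r^{1-d-a}+r^{-a}. \tag{5.1}$$
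In the two models below, a pair acts only inside $B(x,3R)$. Dependence between $K_u$ and $K_{u+b}^c$ arises only from balls that meet both sets. So we may take $\beta^*(b)=cb^{-a}$ and $\beta^{**}(b)=cb^{1-d-a}$. In both models $X(E_{\mathbf o})$ has all moments and $\alpha$ has a density. Thus Condition $\beta(\delta)$ holds for large $\delta$, and Condition $(\partial)$ holds. Let $W_k=B(\mathbf o,k)$.

*Condition $(\Sigma)$ cannot be dropped.* Let $a<d+1$ and fix a unit vector $e$. For each pair, place $\lceil R^d\rceil$ independent uniform points with mark 1 in $B(x+2Re,R)$, and as many with mark 2 in $B(x-2Re,R)$. The centred variable $Z_k=N_1(W_k)-N_2(W_k)$ involves only clusters whose ball meets $\partial W_k$.

The clusters with $k/10\le R\le k/5$ that have one half inside $W_k$ and the other outside give $\operatorname{Var}Z_k\gtrsim k^{2d-a}$. But by (5.1), with probability tending to one, no cluster with $R>\sqrt k$ contributes. The remaining clusters give a centred sum with variance
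$$\lesssim k^{d-1}\int_1^{\sqrt k}R^{d-a}\,dR=o(k^{2d-a}).$$
Hence $Z_k/\sqrt{\operatorname{Var}Z_k}\to0$ in probability, and even the CLT fails. Taking $a$ close to $d+1$ and $\delta$ large shows that the exponent $d$ in (3.1) cannot be lowered.

*Total variation cannot be replaced by the pointwise statement.* Let $a<3d/2$ and $\ell\ge3$. Take an independent Poisson process with independent marks, and delete all its points in the balls $B(x,R)$. Then $\boldsymbol\Sigma\ge\Lambda$, so Theorem 3.1 applies. A single ball covers $W_k$ with probability $\gtrsim k^{-a}$. Therefore
$$\sqrt{\det\mathbf V_k}\;P_k(\mathbf 0)\gtrsim k^{d\ell/2-a}\to\infty,$$
whereas $\sqrt{\det\mathbf V_k}\,\phi_k$ is bounded.
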